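# Breadth-first Sequential Halving Needs $\log^3 n$ Batches to Match Sequential Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Koyamada et al. (2024) gave two ways to run Sequential Halving (SH) on $n$ arms in $B$ batches of fixed size. The advance-first variant returns the same arm as SH once $B\ge4\log_2n$. We ask when the breadth-first variant does, and show that for Gaussian rewards the threshold is $\log^3n$. Unless the batches line up exactly with the rounds, the two outputs agree with probability tending to one, uniformly over instances, if and only if $B/\log^3n\to\infty$. Above the threshold they differ with probability $O((\log^3n/B)^{\kappa/2})$, where $\kappa=\log_2(4/3)$. This exponent is exact when samples are discarded between rounds. The proofs show how incorrect promotions propagate through SH. They also show that the output of SH is stable under a relative change $\delta$ of its budget precisely when $\delta\log^2n\to0$.

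## 1 Introduction

In this study, we consider pure exploration in stochastic bandits when arms are pulled in $B$ batches of $b$ pulls each. Batching makes good use of parallel hardware, but some decisions must then be made before all relevant rewards are known. We want to know when a batched algorithm still returns the arm that its sequential counterpart would return on the same rewards. Such agreement transfers every guarantee on the output and makes results reproducible across batch sizes.

We focus on *Sequential Halving* (SH; Karnin et al., 2013). Koyamada et al. (2024) defined two batched variants, *Breadth-first* SH (BSH) and *Advance-first* SH (ASH). They proved that ASH is equivalent to SH for $B\ge4\lceil\log_2n\rceil$, because it then makes no *incorrect promotion* to a later round. BSH cycles through the active arms in the usual way and can make many incorrect promotions, as can the earlier variant of Jun et al. (2016). Both perform like SH on average in the experiments of Koyamada et al. This raises a question that, to our knowledge, has not been studied: *do incorrect promotions die out, or do they change the selected arm?*

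Our main contribution is to show that *they die out on every instance when $B\gg\log^3n$* (Section 4), and that *this many batches are needed* (Section 5). The lower bound applies to every instance on which SH is unlikely to return one of the best $n^\eta$ arms, for fixed $\eta>0$. For example, on standard polynomial instances with $B=4\log_2n+1$, ASH always agrees with SH, while BSH can agree with probability as small as $n^{-c}$. We also find that errors are contagious. One incorrect promotion at the margin, with $m$ arms remaining, changes the output with probability at most $m^{-\log_2(4/3)}\approx m^{-0.415}$. When samples are discarded between rounds, identical arms attain this rate, although the wrongly rejected arm itself would win with probability only $1/m$.

## 2 Preliminary

**Pure exploration problem.** There are $n$ arms with means $\mu_1\ge\dots\ge\mu_n$. The reward matrix has independent entries $\mathcal R_{a,j}\sim N(\mu_a,1)$, and the $j$-th pull of arm $a$ reveals $\mathcal R_{a,j}$. All algorithms run on the same matrix, and $\pi_{\rm SH}$, $\pi_{\rm BSH}$ denote their outputs. Ties have probability zero. Bernoulli rewards are treated in Section 5.2. We write
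$$X_a(t)=\sum_{j\le t}\mathcal R_{a,j}=\mu_at+W_a(t).$$

To avoid rounding, we assume throughout that
$$n=2^\ell,\qquad n\ell\mid b,\qquad B\ge4\ell,\qquad T=bB.$$
ASH and SH are equivalent under these conditions. We set $\kappa=\log_2(4/3)$. The positive constants $c,C$ may change between occurrences, and are absolute unless stated otherwise.

**Sequential Halving.** Round $r\in\{0,\dots,\ell-1\}$ pulls each of $m_r=n2^{-r}$ active arms $J_r=T/(m_r\ell)$ times. Put $t_r=J_0+\dots+J_r$ and $t_{-1}=0$. Then $J_r\le t_r\le2J_r$ and $2t_r\le t_{r+1}\le3t_r$. Let $\operatorname{top}(S,x)$ be the $|S|/2$ arms of $S$ with the largest $x_a$. SH computes
$$S_0=[n],\qquad S_{r+1}=\operatorname{top}(S_r,X(t_r)),$$
and returns the only arm of $S_\ell$. As in the implementation of Koyamada et al. (2024), earlier samples are kept.

## 3 Batch Sequential Halving Algorithms

### 3.1 SH with lags

Given *lags* $\varepsilon_r\in[0,1/2]$ for which $s_r=t_r-\varepsilon_rJ_r$ are integers, *lagged SH* computes
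$$S'_0=[n],\qquad S'_{r+1}=\operatorname{top}(S'_r,X(s_r)).$$
It thus promotes arms without seeing the last $\varepsilon_r$ fraction of round $r$.

### 3.2 BSH: Breadth-first Sequential Halving

BSH schedules round $r$ as $J_r$ passes over the active arms, and cuts the whole schedule into consecutive batches of size $b$. It fills the first pass of round $r+1$ with the active arms whose empirical means are highest at the start of the current batch.

That batch starts $z=b\{(r+1)B/\ell\}$ pulls before round $r$ ends, where $\{\cdot\}$ is the fractional part. Both $z$ and $b-z$ are multiples of $n$. So the whole first pass lies in this batch, and every active arm has $t_r-z/m_r$ observed rewards. Hence BSH is lagged SH with
$$\varepsilon_r=\frac{\ell}{B}\left\{\frac{(r+1)B}{\ell}\right\}.\tag{1}$$

If $\ell\mid B$, all lags vanish and BSH equals SH. Otherwise the fractional parts in (1) take the values $0,1/k,\dots,(k-1)/k$ equally often, where $k=\ell/\gcd(B,\ell)\ge2$. In this case:

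**(P)** No two consecutive lags vanish, and for each $\beta>0$, at most $\beta\ell$ lags lie in $(0,\beta\ell/B]$.

### 3.3 Jun+16

The variant of Jun et al. (2016), called Jun+16 by Koyamada et al., gives each round $\lfloor B/\ell\rfloor$ whole batches. It is SH with budget $(1-\delta)T$, where $\delta=(B\bmod\ell)/B$. For $\delta\le1/4$ with $n\ell\mid(1-\delta)T$, SH with budget $(1-\delta)T$ is lagged SH with $s_r=(1-\delta)t_r$. All its lags lie in $[\delta,2\delta]$.

## 4 Agreement of SH and BSH

**Theorem 1.** *For every $\mu$ and all lags at most $\varepsilon$, we have $\mathbb P(S_\ell\ne S'_\ell)\le C(\ell\sqrt\varepsilon)^\kappa$. In particular,*
$$\mathbb P(\pi_{\rm BSH}\ne\pi_{\rm SH})\le C\left(\ell^3/B\right)^{\kappa/2}.$$

**Proof sketch.** Call an arm *common* if it is active in both runs, and *disputed* if it is active in exactly one. A disputed arm that survives can displace a common arm, so a dispute can outlive the arms that caused it. However, disputed arms tend to rank below common arms, whatever the means. As a result, many disputes roughly halve in each round, and even a single one ends with probability at least $1/4$. The lag adds an $O(\sqrt\varepsilon)$ fraction of new disputes per round.

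*Proof.* Let $D_r=|S_r\setminus S'_r|$ and $d_r=\mathbb ED_r$. Then $d_0=0$ and $d_\ell=\mathbb P(S_\ell\neq S'_\ell)$. We may assume $0<\ell\sqrt\varepsilon<1$. We have $D_{r+1}\le D_r^*+F_r$, where
$$D_r^*=|\operatorname{top}(S_r,X(s_r))\setminus\operatorname{top}(S'_r,X(s_r))|,$$
$$F_r=|\operatorname{top}(S_r,X(t_r))\setminus\operatorname{top}(S_r,X(s_r))|.$$
The function $\psi(d)=\min\{3d/4,(d+\sqrt d)/2\}$ is increasing and concave. Lemmas 1–3 below and Jensen's inequality give
$$d_{r+1}\le\psi(d_r)+\lambda m_{r+1},\qquad\lambda=C\sqrt\varepsilon.\tag{2}$$

Put $\Lambda=\ell\lambda$. We may assume $\Lambda<1$. Let $q$ be the first index with $\Lambda m_q<2$. We claim that
$$d_r\le r\lambda m_r+8\sqrt{\Lambda m_r}\qquad(r\le q).$$
Suppose this holds for some $r<q$, and put $y=\Lambda m_r\ge2$. Then $d_r\le9y$, so (2) gives
$$d_{r+1}\le(r+1)\lambda m_{r+1}+\tfrac{11}2\sqrt y\le(r+1)\lambda m_{r+1}+8\sqrt{y/2}.$$
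This proves the claim. Since $q=0$ or $\Lambda m_q\ge1$, it follows that $d_q\le9\Lambda m_q$.

From round $q$ on, use $\psi(d)\le3d/4$ and $(3/4)^{\ell-r}=m_r^{-\kappa}$:
$$d_\ell\le m_q^{-\kappa}d_q+\lambda\sum_{r=q+1}^\ell m_r^{1-\kappa}\le10\Lambda m_q^{1-\kappa}\le15\Lambda^\kappa.$$
For BSH, take $\varepsilon=\ell/B$ by (1). $\square$

To state the lemmas, list the arms of $S_r\cup S'_r$ in decreasing order of $X(s_r)$. Write $0$ for a common arm, $+$ for an arm only in $S_r$, and $-$ for an arm only in $S'_r$. We call the result the *word* of round $r$. A random word is *orderly* if exchanging a $0$ with a sign that precedes it never decreases the probability of a word.

**Lemma 1.** *For every $\mu$, the word of each round is orderly.*

**Lemma 2.** *If the word of round $r$ is orderly, then $\mathbb E[D_r^*\mid D_r]\le\psi(D_r)$.*

**Lemma 3.** *If $\varepsilon_r\le1/\ell$, then $\mathbb EF_r\le Cm_r\sqrt{\varepsilon_r}$.*

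The proofs are in Appendix A.

**Remark 1.** Using Lemma 3 to exclude incorrect promotions altogether would require $B\gg n^2\ell$. Theorem 1 tolerates them.

**Remark 2.** Suppose that in one round of SH, the best rejected arm replaces the worst of the $m$ promoted arms, and SH then continues normally. The output changes with probability at most $m^{-\kappa}$ on every instance. Indeed, just after the replacement all common arms are ahead of both disputed arms. So inequality (4) in the proof of Lemma 1 holds, with left side zero, and that proof carries it forward. Lemma 2 then gives a factor $3/4$ per round.

## 5 Disagreement of SH and BSH

Below the threshold, the two algorithms almost never agree on an arm outside the best $n^\eta$.

**Theorem 2.** *For each $\eta\in(0,1)$ there are $c_\eta>0$ and $n_\eta$ such that, for $n\ge n_\eta$, $\ell\nmid B$ and every $\mu$,*
$$\mathbb P(\pi_{\rm BSH}=\pi_{\rm SH}>n^\eta)\le\exp\left(-c_\eta\sqrt{\ell^3/B}\right)+n^{-\eta/3}.$$

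**Proof sketch.** SH must eliminate all but at most one of the best $n^\eta$ arms, and it cannot do so much faster than by halving. Hence in $\Omega(\ell)$ rounds the cutoff is high enough to threaten these arms, and therefore every worse arm. In such a round, surviving both runs is less likely than surviving one by a factor $1-\Omega(\sqrt{\varepsilon_r})$.

*Proof.* Put $g=\lfloor n^\eta\rfloor$, $K=250\eta^{-1/4}$ and $\beta=\eta/36$. Let $\theta_r$ be the largest value of $X_a(t_r)/t_r$ among the arms that SH eliminates in round $r$. Call round $r$ *contested* if $r\le\ell-2$ and $\theta_r\ge\mu_g-K/\sqrt{t_r}$. Let $\mathcal G$ be the event that at least $\beta\ell$ contested rounds have lag at least $\beta\ell/B$.

By (P), each pair of rounds supplied by Lemma 4 below contains a round with nonzero lag. This gives at least $\eta\ell/18=2\beta\ell$ distinct contested rounds with nonzero lag. By (P) again, $\mathcal G$ then holds. Thus $\mathbb P(\mathcal G^c)\le12\ell n^{-\eta/2}$.

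Fix an arm $a>n^\eta$. Run SH on the other arms while reserving a place for $a$, so that round $r$ keeps $m_{r+1}-1$ of $m_r-1$ arms. Let $\theta_r^a$ be the largest empirical mean eliminated in round $r$ of this run. It is independent of row $a$. By induction on the rounds,
$$\{\pi_{\rm SH}=a\}=\bigcap_r\{W_a(t_r)>u_r\},\qquad u_r=t_r(\theta^a_r-\mu_a),$$
and on this event $\theta_r^a=\theta_r$ for all $r$. In the same way, $\{\pi_{\rm BSH}=a\}=\bigcap_r\{W_a(s_r)>u'_r\}$, with thresholds $u'_r$ that depend only on the other rows.

Define $\mathcal G^a$ like $\mathcal G$, using $\theta_r^a$. The two events coincide on $\{\pi_{\rm SH}=a\}$. Since $\mu_a\le\mu_g$, each round counted by $\mathcal G^a$ has $u_r\ge-K\sqrt{t_r}$. Apply Lemma 5 conditionally on the other rows, and use $\sqrt{xy}\le(x+y)/2$:
$$\mathbb P(\pi_{\rm SH}=\pi_{\rm BSH}=a,\ \mathcal G)\le n^{-2}+e^{-c_\eta\sqrt{\ell^3/B}}\cdot\frac{\mathbb P(\pi_{\rm SH}=a)+\mathbb P(\pi_{\rm BSH}=a)}2.$$
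Sum over $a$, and note that $12\ell n^{-\eta/2}+1/n\le n^{-\eta/3}$ for large $n$. $\square$

**Lemma 4.** *For $n\ge n_\eta$, with probability at least $1-12\ell n^{-\eta/2}$ there are at least $\eta\ell/9$ indices $r$ for which rounds $r$ and $r+1$ are both contested.*

**Lemma 5.** *Let $W$ be a standard Gaussian random walk. For real $u_r,u'_r$, put $E=\bigcap_r\{W(t_r)>u_r\}$ and $E'=\bigcap_r\{W(s_r)>u'_r\}$. Suppose that at least $\beta\ell$ rounds $r\le\ell-2$ satisfy $u_r\ge-K\sqrt{t_r}$ and $\varepsilon_r\ge\varepsilon>0$. Then, with $c=c(\beta,K)$,*
$$\mathbb P(E\cap E')\le n^{-2}+e^{-c\ell\sqrt\varepsilon}\sqrt{\mathbb P(E)\mathbb P(E')}.$$

The proofs are in Appendix B. Now define
$$\operatorname{Dis}(n,B)=\sup_\mu\mathbb P(\pi_{\rm BSH}\ne\pi_{\rm SH}).$$
Rescaling $\mu$ shows that this does not depend on $b$.

**Corollary 1.** *Let $n\to\infty$ with $\ell\nmid B$. Then $\operatorname{Dis}(n,B)\to0$ if and only if $B/\ell^3\to\infty$. If $B/\ell^3\to0$, then $\operatorname{Dis}(n,B)\to1$.*

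*Proof.* Sufficiency is Theorem 1. For the other claims, apply Theorem 2 with $\eta=1/2$ and equal means, for which $\mathbb P(\pi_{\rm SH}\le\sqrt n)\le n^{-1/2}$. $\square$

**Remark 3.** Equal means are not essential. Consider the polynomial instances used by Koyamada et al., where $\mu_1-\mu_a\le(a/n)^\alpha$. If $T\le n^{2\alpha(1-4\eta)}$, then $\mathbb P(\pi_{\rm SH}\le n^\eta)\le Cn^{-\eta}$. So for fixed $\alpha>1/2$, $b=n\ell$, $B=4\ell+1$ and large $n$, BSH agrees with SH with probability at most $n^{-c(\alpha)}$.

*Proof.* Among the arms $a'\le n^{4\eta}$, choose one that SH returns with probability at most $2n^{-4\eta}$. Any $a\le n^\eta$ has $T(\mu_a-\mu_{a'})^2\le1$. Hence the likelihood ratio for exchanging these two means, on the first $T$ columns, has second moment at most $e^2$. Symmetry and Cauchy–Schwarz give $\mathbb P(\pi_{\rm SH}=a)\le e\sqrt2\,n^{-2\eta}$. Sum over $a$, and apply Theorem 2 with small $\eta$. $\square$

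**Remark 4.** For SH with budgets $T$ and $(1-\delta)T$, all lags lie in $[\delta,2\delta]$. Both proofs then apply with $\ell^2\delta$ in place of $\ell^3/B$. So the two outputs agree with probability tending to one, uniformly in $\mu$, if and only if $\delta\log^2n\to0$. For Jun+16, this condition reads $B\gg\ell^2(B\bmod\ell)$.

### 5.1 Sharpness of the exponent

SH is also commonly run with samples discarded between rounds. Let $\tilde\pi_{\rm SH}$ and $\tilde\pi_{\rm BSH}$ denote these variants. In round $r$ they rank by $X(t_r)-X(t_{r-1})$ and $X(s_r)-X(t_{r-1})$, respectively.

**Theorem 3.** *For sufficiently large $n$, $B\le n$ and $\ell\nmid B$,*
$$c\min\{1,\ell^3/B\}^{\kappa/2}\le\sup_\mu\mathbb P(\tilde\pi_{\rm BSH}\ne\tilde\pi_{\rm SH})\le C\min\{1,\ell^3/B\}^{\kappa/2}.$$

The proof is in Appendix C. It also shows that for these variants with equal means, any two different active sets of size $m$ satisfy
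$$\mathbb P(\text{the outputs differ})\ge\tfrac23m^{-\kappa}.\tag{3}$$
This matches the rate in Remark 2.

### 5.2 Discussion on the conditions

The condition $\ell\nmid B$ is necessary for the lower bounds, since BSH otherwise equals SH.

For large batches, Gaussian rewards can be replaced by Bernoulli rewards. Fix $n$ and $B$, and let $b\to\infty$. *The largest disagreement probability over Bernoulli instances with means in $[0.1,0.9]$ converges to $\operatorname{Dis}(n,B)$, under any tie-breaking rule.*

To see this, take any sequence of instances. Pass to a subsequence on which every $\mu_a$ converges and every $\sqrt b(\mu_a-\mu_{a'})$ converges in $[-\infty,\infty]$. The finite limits divide the arms into groups. Different groups are ranked correctly with probability tending to one, and the arms within a group have the same limiting variance. By the central limit theorem, the rankings within groups at the times $s_r,t_r$ converge jointly to those of Gaussian arms, and ties disappear. The same limit is obtained from Gaussian instances whose groups move apart, so the limiting disagreement probability is at most $\operatorname{Dis}(n,B)$. Conversely, every Gaussian instance arises as such a limit, from means $1/2+O(b^{-1/2})$.

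## 6 Related Work

**Sequential Halving.** Karnin et al. (2013) and Zhao et al. (2023) bound the error probability and simple regret of SH. The closest work is Koyamada et al. (2024), from which we take BSH, ASH and the comparison on a common reward matrix. They give no guarantee for BSH or Jun+16. Li et al. (2020) estimate heuristically the number of incorrect promotions in asynchronous halving, and evaluate that algorithm empirically.

**Batched pure exploration.** Agarwal et al. (2017) and Tuynman and Degenne (2025) study how many batches are needed for good sample complexity. Zhang et al. (2027) ask when batched inspection of binary labels matches the optimal sequential policy. These works compare performance, whereas we compare the selected arms.

**Techniques.** Lemma 1 uses the idea of functions decreasing in transposition (Hollander et al., 1977), and its convolution step is their composition argument. Berger and Proschan (1984) and Gupta and Miescke (1984) applied this idea to selection procedures. Here we apply it to the joint law of two coupled runs. Our question is one of noise sensitivity in the spirit of Benjamini et al. (1999), where the $\sqrt\varepsilon$ effect of noise on a single threshold is classical.

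## 7 Limitation and Future Work

Our lower bounds concern the identity of the selected arm. They do not imply that BSH has larger simple regret than SH. The constants are not optimized, and we assume equal variances and no rounding. When samples are kept, we determine the threshold but not the exact decay above it. Whether $\kappa$ can be increased in that case remains open.

## 8 Conclusion

The order of pulls within a round is irrelevant to sequential SH, but it matters once pulls are batched. The advance-first order reproduces SH with $O(\log n)$ batches. Unless its batches align with the rounds, the breadth-first order does so with high probability on all Gaussian instances exactly when $B\gg\log^3n$.

## A Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Reveal the matrix column by column. The two runs halve their active sets at the times $s_0\le t_0<s_1\le t_1<\cdots$. We perform simultaneous halvings one after the other.

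First let $\mu=0$. Let $f(x;S,S')$ be the joint density of the current vector $X(t)$ and the current active sets. Write $x^{ai}$ for $x$ with coordinates $a$ and $i$ exchanged. We claim that at all times
$$f(x;S,S')\le f(x^{ai};S,S')\quad\text{if $a$ is disputed, $i$ is common and }x_a>x_i.\tag{4}$$
Before the first halving, both sides vanish. We check that each kind of step preserves (4).

*Revealing columns.* The density is convolved with a centered isotropic Gaussian density $\phi$. Omitting the sets from the notation,
$$f_{\rm new}(x^{ai})-f_{\rm new}(x)=\int_{y_a>y_i}[f(y^{ai})-f(y)]\,[\phi(x-y)-\phi(x^{ai}-y)]\,dy.$$
The first factor is nonnegative by (4). The second is nonnegative because $\|x-y\|\le\|x^{ai}-y\|$.

*Halving.* By symmetry, suppose the first set is halved. Then
$$f_{\rm new}(x;A,S')=\sum_Sf(x;S,S')\,\mathbf 1\{\operatorname{top}(S,x)=A\}.$$
Let $a$ be disputed and $i$ common for $(A,S')$, with $x_a>x_i$. Consider any $S$ with $\operatorname{top}(S,x)=A$.

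- If $a\in A$, the exchange permutes values within $A$.
- If $a\notin A$, then $a\notin S$, since $x_a>x_i$ and $i\in A$. Within $S$, the exchange only raises the value of $i$.

In both cases $\operatorname{top}(S,x^{ai})=A$. Also, $a$ is disputed and $i$ is common for $(S,S')$. So (4) applies term by term.

For general $\mu$, assign the means to the arms by a uniformly random permutation. This does not change the law of the word. It multiplies $f$ by
$$\frac1{n!}\sum_\sigma\exp\Big(\sum_a\mu_{\sigma(a)}x_a-t\|\mu\|^2/2\Big),$$
which is symmetric in $x$, so (4) still holds.

Finally, apply (4) just before the halving at $s_r$, to the arms in the two positions being exchanged. Integrating over all configurations with a given word proves the lemma. $\square$

### A.2 Proof of Lemma 2

**Lemma 6.** *Let $A$ be a random $d$-subset of $[M]$. Suppose that replacing an element by a larger non-element never decreases the probability of a set. Then $|A\cap[k]|$ is stochastically at most the corresponding hypergeometric count for a uniform $d$-subset.*

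*Proof.* Let $\bar p_j$ be the average probability of the sets with exactly $j$ elements in $[k]$. Suppose $j$ and $j-1$ are both possible counts. Take a uniform set with count $j$, and replace a uniform element in $[k]$ by a uniform non-element outside $[k]$. The result is a uniform set with count $j-1$. Hence $\bar p_j\le\bar p_{j-1}$. The likelihood ratio of $|A\cap[k]|$ to the hypergeometric law is therefore nonincreasing, which implies the stochastic order. $\square$

Condition on $D_r=d$, which keeps the word orderly, and write $m_r=2k$. The case $d=0$ is trivial.

Let $U$ and $U'$ count the disputed arms in the top halves of $S_r$ and $S'_r$ under $X(s_r)$. These halves contain the best $k-U$ and the best $k-U'$ common arms, respectively. Therefore
$$D_r^*=\max\{U,U'\}.$$

Given the positions of the $-$ signs, Lemma 6 applies to the ranks of the $+$ arms within $S_r$. So $U$, and likewise $U'$, is stochastically at most a hypergeometric variable with $d$ draws and success fraction $1/2$. Convex functions of such a variable have expectation no larger than for $Z\sim\operatorname{Bin}(d,1/2)$ (Hoeffding, 1963, Theorem 4). Thus
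$$\mathbb ED_r^*\le\frac d2+\mathbb E\Big(U-\frac d2\Big)_++\mathbb E\Big(U'-\frac d2\Big)_+\le\frac d2+\mathbb E\Big|Z-\frac d2\Big|.$$
The last expectation is at most $\sqrt d/2$, which is at most $d/4$ for $d\ge4$. It equals $d/4$ for $d=2,3$.

For $d=1$, the word has length $2k+1$, and $D^*_r=0$ exactly when its first $k$ letters are $0$. Lemma 6, applied to the positions of the two signs, gives
$$\mathbb P(D_r^*=0)\ge\binom{k+1}2\Big/\binom{2k+1}2>\frac14.\qquad\square$$

### A.3 Proof of Lemma 3

We first show that if $(Y,\Gamma)$ is jointly Gaussian and $\operatorname{Var}Y=\sigma^2>0$, then for every real $\vartheta$,
$$\mathbb P(|Y-\vartheta|\le2|\Gamma|)\le C\sqrt{\mathbb E\Gamma^2}/\sigma.\tag{5}$$
Put $y=Y-\mathbb EY$ and $y_0=\vartheta-\mathbb EY$. Write $\Gamma=vy+\Gamma_0$ with $\Gamma_0$ independent of $y$, so that $\mathbb E\Gamma^2=v^2\sigma^2+\mathbb E\Gamma_0^2$. We may assume $|v|\le1/8$.

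The event in (5) implies $|y-y_0|\le4|\Gamma_0|$ or $|y-y_0|\le4|vy|$. The first has probability at most $C\,\mathbb E|\Gamma_0|/\sigma$. The second forces $|y-y_0|\le8|vy_0|$ and $|y|\ge2|y_0|/3$. Its probability is thus at most $C|v|(|y_0|/\sigma)e^{-2y_0^2/(9\sigma^2)}\le C|v|$. This proves (5).

For $a\in S_r$, put $Y_a=X_a(s_r)/s_r$ and $\Gamma_a=X_a(t_r)/t_r-Y_a$. Let $\vartheta_a$ be the median of $Y$ on $S_r\setminus\{a\}$. Pair the $F_r$ arms that leave the top half between $s_r$ and $t_r$ with those that enter it. Each pair $a,a'$ changes order, so $|Y_a-Y_{a'}|\le|\Gamma_a|+|\Gamma_{a'}|$. Both $\vartheta_a$ and $\vartheta_{a'}$ lie between $Y_a$ and $Y_{a'}$. Taking the member of each pair with the larger $|\Gamma|$ gives
$$F_r\le\#\{a\in S_r:|Y_a-\vartheta_a|\le2|\Gamma_a|\}.$$

Condition on the first $t_{r-1}$ columns, which determine $S_r$. Then $(Y_a,\Gamma_a)$ is Gaussian and independent of $\vartheta_a$, with $\sigma\ge1/(2\sqrt{t_r})$ and
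$$\Gamma_a=\frac{W_a(t_r)-W_a(s_r)}{t_r}-\frac{t_r-s_r}{s_rt_r}W_a(s_r).$$
By (5), arm $a$ is counted with conditional probability at most
$$C\left(\sqrt{\varepsilon_r}+\varepsilon_r|W_a(t_{r-1})|/\sqrt{t_r}\right).$$
The lemma follows from $\mathbb E\max_a|W_a(t_{r-1})|\le C\sqrt{\ell t_r}$ and $\varepsilon_r\le1/\ell$. $\square$

## B Proofs of Lemmas 4 and 5

### B.1 Proof of Lemma 4

Let $G_r=S_r\cap[g]$, $g_r=|G_r|$ and $\gamma=n^{\eta/2}$.

*The best arms are eliminated gradually.* Given $S_r=S$, the density of $X(t_r)$ is $e^{\langle\mu,x\rangle}$ times a function symmetric in the coordinates in $S$. Exchanging values so that an arm of $G_r$ overtakes an arm of $S\setminus G_r$ does not decrease this density. Apply Lemma 6 to the ranks of $G_r$, counted from the worst arm. The number of arms eliminated from $G_r$ is then stochastically at most a hypergeometric variable with mean $g_r/2$ and variance at most $g_r/4$. By Chebyshev's inequality,
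$$\mathbb P(g_{r+1}<g_r/3\mid S_r)\le9/g_r.$$

*Active arms have small average errors.* Put
$$Z_{r,a}=\frac{W_a(t_r)}{\sqrt{t_r}},\qquad\xi_{r,a}=\frac{W_a(t_r)-W_a(t_{r-1})}{\sqrt{J_r}},\qquad\|z\|_A=\Big(\frac1{|A|}\sum_{a\in A}z_a^4\Big)^{1/4}.$$
The vector $\xi_r$ is independent of $S_r$. Chebyshev's inequality gives $\mathbb P(\|\xi_r\|_A>2\mid S_r)\le1/|A|$ for nonempty $A\in\{G_r,S_r\}$. So with probability at least $1-12\ell/\gamma$, every round satisfies both of the following:

- If $g_r\ge\gamma$, then $g_{r+1}\ge g_r/3$ and $\|\xi_r\|_{G_r}\le2$.
- If $m_r\ge\gamma/2$, then $\|\xi_r\|_{S_r}\le2$.

Assume this from now on. With $Z_{-1}=0$, we have $|Z_{r,a}|\le2^{-1/2}|Z_{r-1,a}|+|\xi_{r,a}|$. As long as $g_r\ge\gamma$, this gives
$$\|Z_r\|_{G_r}\le(3/4)^{1/4}\|Z_{r-1}\|_{G_{r-1}}+2,$$
and hence $\|Z_r\|_{G_r}\le30$. Likewise $\|Z_r\|_{S_r}\le30$ as long as $m_r\ge\gamma/2$.

*Many rounds are contested.* For large $n$,
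$$\sum_{r:\,g_r\ge\gamma}\ln(g_r/g_{r+1})\ge\ln(g/\gamma)\ge\eta\ell/4.$$
Each term is at most $\ln3$, so at least $\eta\ell/9$ terms exceed $\eta/8$. In each such round, at least an $\eta/16$ fraction of $G_r$ is eliminated. One of these arms has $|Z_{r,a}|\le30(16/\eta)^{1/4}$, so
$$\theta_r\ge\mu_g-60\eta^{-1/4}/\sqrt{t_r}.$$

Also $m_{r+1}\ge\gamma/2\ge4$, so $r+1\le\ell-2$. The set $A=S_{r+1}\setminus S_{r+2}$ satisfies
$$\big\|\,|Z_r|+|Z_{r+1}|\,\big\|_A\le30(4^{1/4}+2^{1/4})\le80.$$
So the empirical mean of some arm in $A$ changes by at most $80/\sqrt{t_r}$ in round $r+1$. This arm survived round $r$, whence $\theta_{r+1}\ge\theta_r-80/\sqrt{t_r}$. Since $t_{r+1}\le3t_r$ and $140\sqrt3<250$, both rounds are contested. $\square$

### B.2 Proof of Lemma 5

**Lemma 7.** *Let $Y,Y'$ be jointly standard normal with correlation $\rho\in[0,\sqrt{1-\varepsilon}]$. Let $H=\{Y>h\}$ and $H'=\{Y'>h'\}$, where $\max\{h,h'\}\ge-K$ and $K\ge0$. Then $\mathbb P(H\triangle H')\ge c_K\sqrt\varepsilon\,\mathbb P(H\cap H')$.*

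*Proof.* Assume $h\ge h'$. Write $Y=\rho Y'+\tau\xi$, with $\tau=\sqrt{1-\rho^2}$ and $\xi$ an independent standard normal. Suppose $h<Y'<h+\tau$ and $\xi<-K-1$. Since $1-\rho\le\tau$, we get $Y<\rho h-K\tau\le h$, so $H'\setminus H$ occurs. The normal hazard rate is bounded away from zero on $[-K,\infty)$. Hence this event has probability at least $c_K\tau\,\mathbb P(Y'>h)=c_K\tau\,\mathbb P(H)$. $\square$

Let $E_r,E'_r$ be the events of round $r$ that define $E,E'$. We may assume $\mathbb P(E\cap E')\ge n^{-2}$. Put $Q=\mathbb P(\,\cdot\mid E\cap E')$ and
$$1+\nu_r=\frac{\mathbb P(E\cap\bigcap_{j\ne r}E'_j)}{\mathbb P(E\cap E')}.$$
Define $\nu'_r$ with the roles of the two runs exchanged. Both numbers are nonnegative.

*The losses multiply.* If a density satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then increasing events are nonnegatively correlated (Karlin and Rinott, 1980). A Gaussian walk has this property, and keeps it when conditioned on lower bounds for individual coordinates. Therefore
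$$\mathbb P\Big(E'_r\,\Big|\,E\cap\bigcap_{j<r}E'_j\Big)\le\mathbb P\Big(E'_r\,\Big|\,E\cap\bigcap_{j\neq r}E'_j\Big)=\frac1{1+\nu_r}.$$
Multiplying over $r$, and doing the same for the other run, gives
$$\frac{\mathbb P(E)\mathbb P(E')}{\mathbb P(E\cap E')^2}\ge\prod_r(1+\nu_r+\nu'_r).\tag{6}$$
For $r\le\ell-2$, let $\mathbb P_r$ be the law conditioned on $W(t_{r-1})$ and $W(s_{r+1})$. By the Markov property,
$$\nu_r+\nu'_r=\mathbb E_Q\left[\frac{\mathbb P_r(E_r\triangle E'_r)}{\mathbb P_r(E_r\cap E'_r)}\right].\tag{7}$$

*The conditioned walk is usually small.* The times $s_r,t_r$ cut the walk into at most $2\ell$ increments. Standardize them. Let $\chi$ be the sum of their squares, and let $\zeta_j$ be the sum of their absolute values in round $j$. By Jensen's inequality,
$$e^{\mathbb E_Q\chi/4}\le n^2\,\mathbb Ee^{\chi/4}\le n^3,$$
so $\mathbb E_Q\chi\le C\ell$. Put $V_r=\sum_{j\le r}2^{-(r-j)/2}\zeta_j$. Young's inequality gives $\sum_rV_r^2\le C\chi$. Moreover,
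$$\max\{|W(t_{r-1})|,|W(s_{r+1})|\}\le\sqrt{3t_r}\,V_{r+1}.$$
At least $\beta\ell/2$ of the rounds in the hypothesis have $\mathbb E_QV_{r+1}^2\le C/\beta$. In each of them, with $Q$-probability at least $1/2$, this maximum is at most $K'\sqrt{t_r}$, where $K'$ depends only on $\beta$.

*Each such round contributes.* Under $\mathbb P_r$, the walk between these two times is a Gaussian bridge. On the event just described, $W(t_r)$ has mean at most $K'\sqrt{t_r}$. Its variance is at least $J_r/2\ge t_r/4$, because $s_{r+1}-t_r\ge J_r$. So its standardized threshold is at least $-2(K+K')$. Its correlation with $W(s_r)$ is positive, with square
$$\frac{s_r-t_{r-1}}{t_r-t_{r-1}}\cdot\frac{s_{r+1}-t_r}{s_{r+1}-s_r}\le1-\varepsilon.$$
Lemma 7 and (7) give $\nu_r+\nu'_r\ge c(\beta,K)\sqrt\varepsilon$ in at least $\beta\ell/2$ rounds. Inserting this into (6) completes the proof. $\square$

## C Proof of Theorem 3

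In this appendix, $S_r$ and $S'_r$ are the active sets of the variants that discard samples.

### C.1 Upper bound

Lemma 2 is unchanged. The proof of Lemma 3 applies with the clock restarted in each round. It remains to prove Lemma 1 for the new scores.

Let $p_r(\omega)$ be the probability that $(S_r,S'_r)=\omega$, and let $\omega^{ai}$ exchange the memberships of arms $a$ and $i$. We claim that
$$p_r(\omega)\le p_r(\omega^{ai})\quad\text{if $a$ is disputed, $i$ is common and }\mu_a\ge\mu_i.\tag{8}$$
This is trivial for $r=0$. Assume it for $r$. Let $f(x;\omega\mid\omega_0)$ be the joint density of the sums in round $r$ and the resulting sets, when the round starts from $\omega_0$ and all means are zero. Then $p_{r+1}(\omega)=\int e_\mu(x)\bar f(x;\omega)\,dx$, where
$$\bar f(x;\omega)=\sum_{\omega_0}p_r(\omega_0)f(x;\omega\mid\omega_0),\qquad e_\mu(x)=e^{\langle\mu,x\rangle-J_r\|\mu\|^2/2}.$$

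Take $\omega,a,i$ as in (8). Each round starts with a density symmetric in $x$, so the two steps of Appendix A.1 give $\bar f(x;\omega)\le\bar f(x^{ai};\omega)$ for $x_a>x_i$. In any $\omega_0$ that leads to $\omega$, arm $i$ is common and arm $a$ is common or disputed. So (8) and relabelling give $\bar f(x;\omega)\le\bar f(x^{ai};\omega^{ai})$ for all $x$. Together,
$$p_{r+1}(\omega^{ai})-p_{r+1}(\omega)\ge\int_{x_a>x_i}[e_\mu(x)-e_\mu(x^{ai})]\,[\bar f(x^{ai};\omega)-\bar f(x;\omega)]\,dx\ge0.$$
This proves (8).

The scores $X(s_r)-X(t_{r-1})$ have a density $\varphi$ and are independent of $(S_r,S'_r)$. Let $a$ be disputed and $i$ common in $\omega$, with $x_a>x_i$. Both $p_r(\omega^{ai})-p_r(\omega)$ and $\varphi(x)-\varphi(x^{ai})$ have the weak sign of $\mu_a-\mu_i$. Hence
$$p_r(\omega)\varphi(x)+p_r(\omega^{ai})\varphi(x^{ai})\le p_r(\omega)\varphi(x^{ai})+p_r(\omega^{ai})\varphi(x).$$
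The two configurations on the left have the same word, and the two on the right have the exchanged word. Integrating shows that the word is orderly. The proof of Theorem 1 now applies.

### C.2 Lower bound

Take $\mu=0$. In round $r$, the standardized scores $(Y_a,Y'_a)$ of the two runs have correlation $\sqrt{1-\varepsilon_r}$. They are independent across arms and rounds.

*A dispute persists.* Suppose $S_r\ne S'_r$, and write $m=m_r$. Choose $a\in S_r\setminus S'_r$ and $a'\in S'_r\setminus S_r$. The next sets can coincide only if both arms are eliminated. Given all other scores, these two eliminations are independent, with probabilities $V$ and $V'$. Each of $V,V'$ is distributed as the median of $m-1$ independent uniform variables. Hence
$$\mathbb E[VV']\le\mathbb EV^2=\frac{m+2}{4(m+1)}.$$
The sets therefore remain different with probability at least $\frac34\big(1-\frac1{3(m+1)}\big)$. Multiplying over the remaining rounds proves (3).

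*A dispute reaches a late round.* Let $M=m_q$ be the largest power of two not exceeding $\max\{1,\sqrt{B/\ell^3}\}$. Then $M\le\sqrt n$ and $q\ge\ell/2$. By (3), it suffices to prove $\mathbb P(S_q\ne S'_q)\ge c$.

Fix a set $A$ of $M$ arms. Let $w_r$ be the probability that $M$ specified active arms all survive round $r$ in one run. By symmetry, $\prod_{r<q}w_r=1/\binom nM$. Given any past with $A\subseteq S_r\cap S'_r$, the set $A$ survives both runs with probability at most $w_r$.

We improve this bound for $r<\ell/4$, where $m_r\ge n^{3/4}$. Condition also on the scores outside $A$. Let $h$ be the $(m_r/2-M+1)$-th largest $Y$ on $S_r\setminus A$, and define $h'$ likewise for the other run. With $H,H'$ as in Lemma 7, the set $A$ survives both runs with probability $\mathbb P(H\cap H')^M$. If $h\ge-1$, Lemma 7 gives
$$\mathbb P(H)\mathbb P(H')\ge(1+c\sqrt{\varepsilon_r})\,\mathbb P(H\cap H')^2,$$
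and hence
$$\mathbb P(H\cap H')^M\le e^{-cM\sqrt{\varepsilon_r}}\cdot\frac{\mathbb P(H)^M+\mathbb P(H')^M}2.$$
The last fraction has mean $w_r$. For large $n$ we have $w_r\ge4^{-M}$, so Hoeffding's inequality gives $\mathbb P(h<-1)\le e^{-cm_r}\le w_r/n$. Thus $A$ survives both runs with probability at most $w_r\min\{1,e^{-cM\sqrt{\varepsilon_r}}+1/n\}$.

Multiplying over rounds and summing over $A$,
$$\mathbb P(S_q=S'_q)\le\exp\Big(-cM\sum_{r<\ell/4}\sqrt{\varepsilon_r}\Big)+\frac\ell n.$$
By (P), at least $\ell/16-1$ of these lags exceed $\ell/(16B)$. So $M\sum_{r<\ell/4}\sqrt{\varepsilon_r}\ge cM\sqrt{\ell^3/B}\ge c/2$. For large $n$, the right side is therefore bounded away from one. $\square$
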